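# Global games with irregular priors: An exact criterion for equilibrium selection under Poisson and log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global games resolve the multiplicity of equilibria in coordination problems by giving the agents private signals and letting the noise vanish. The classical theorems assume that the state has a continuous positive density. We determine exactly which priors make the method work, for a scalar state with full support on an interval. The prior must be *symmetric* in the sense of harmonic analysis: short adjacent intervals of equal length must have asymptotically equal mass. Under such a prior, which may be singular, every finite game with strategic complementarity, state monotonicity and dominance regions has a unique limit equilibrium, with either Poisson observations or additive log-concave noise. Under any other prior, uniqueness already fails in two-agent games with linear payoffs. For linear games with identical Poisson sensors, we also characterize the priors that allow a uniform partial selection, and those that give selection at rate $\lambda^{-\beta/2}$, where $\lambda$ is the Poisson rate and $0<\beta<1$.

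## I. Introduction

Coordination games typically have several equilibria. Carlsson and van Damme [1] discovered that, in two-agent, two-action games, only one survives when the payoffs are observed with a small private error. Frankel, Morris and Pauzner [2] extended this *limit uniqueness* to games with strategic complementarity and any number of agents and actions. Much of the appeal of these *global games* is that the prediction does not depend on the prior [3]. That independence, however, is proved for priors with a continuous positive density.

Motivated by bacterial quorum sensing, Vasconcelos [4] replaced additive noise with Poisson molecule counts. He studied threshold equilibria under a binary prior and a uniform prior, and Gamma priors were later treated in [5]. The experiments in [4] found several equilibria, which was read as a possible weakness of Poisson signaling, and a vanishing-noise analysis was considered unavailable. The two priors in [4] also suggest a broader question. With finitely many states, precise independent signals make the state approximately common knowledge, so multiplicity persists [6]. The uniform prior is the standard setting for uniqueness. Where is the boundary between the two?

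The closest earlier work is that of Morris, Shin and Yildiz [7]. They derive uniqueness from approximately uniform *rank beliefs*, the probabilities an agent assigns to having a higher signal than its opponent. Theirs is a sufficient condition on beliefs, and does not identify the priors that produce it. In the other direction, multiplicity can return when past play truncates the prior [8]. Recent work asks which payoffs [9], [10] or which networks [11] lead to uniqueness. We know of no earlier necessary and sufficient condition on the prior.

We give such a condition for a scalar state with full support on an interval. Limit uniqueness holds in all finite games satisfying the usual monotonicity and dominance assumptions if and only if the prior is a symmetric measure (Theorems 1 and 2). This class comes from the theory of quasiconformal maps [12], [13]. It contains measures with no density, and it excludes a density with a single jump. Sufficiency holds for Poisson observations and for additive noise whose density is log-concave, or continuous with compact support. Necessity needs only linear games and one Poisson or log-concave channel common to the agents. Under a symmetric prior, Poisson and Gaussian observations select the same equilibrium.

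For linear games with identical Poisson sensors, we obtain three further results:

- The noise eliminates a locally uniform fraction of each end of the range of multiplicity if and only if the prior is doubling (Theorem 3).
- For a generic density in $L^1$, it eliminates nothing along some sequence of rates (Theorem 4).
- For $0<\beta<1$, the set of equilibria shrinks locally uniformly at rate $\lambda^{-\beta/2}$ if and only if the prior has a positive, locally $\beta$-Hölder density (Theorem 5).

The sufficiency proof adapts the translation argument of [2]. Necessity rests on an identity expressing rank beliefs as increments of the probability of miscoordination. We combine it with a blow-up argument in the style of tangent measures [14]. The link between mass ratios and the smoothness of a measure goes back to Carleson [12].

## II. System Model

There are $N\ge2$ agents. The state $\Theta$ takes values in an open interval $I$. A *prior* is a Borel measure $\mu$ on $I$ that is positive on every open subinterval, with $\mu(I\cap[-L,L])$ bounded by a polynomial in $L$. This includes the improper uniform prior. When $\mu$ is infinite, $\mathbf P$ and $\mathbf E$ refer to the corresponding infinite joint measure. All posteriors below are proper.

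**Definition 1 (Symmetric and doubling priors).** For a compact $J\subset I$, let

$$\omega_J(r)=\sup_{x\in J}\left|\log\frac{\mu((x,x+r])}{\mu((x-r,x])}\right|.\tag{1}$$

The prior is *symmetric* if $\omega_J(r)\to0$ as $r\to0$ for every $J$. It is *doubling* if $\omega_J(r)$ stays bounded as $r\to0$ for every $J$.

Agent $i$ chooses $a_i\in\{0,\dots,m_i\}$. Its payoff $\mathcal U_i(a_i,a_{-i},\theta)$ is continuous in $\theta$ and bounded in absolute value by a polynomial in $|\theta|$. For $a'>a''$, write

$$\Delta_i(a',a'';a_{-i},\theta)=\mathcal U_i(a',a_{-i},\theta)-\mathcal U_i(a'',a_{-i},\theta).$$

We assume throughout:

- **(G1)** Each $\Delta_i$ is nondecreasing in $a_{-i}$.
- **(G2)** Each $\Delta_i$ is strictly decreasing in $\theta$.
- **(G3)** There are $\theta_-<\theta_+$ in $I$ such that all the $\Delta_i$ are positive at $\theta_-$ and negative at $\theta_+$.

The basic example is the *linear game*, in which $a_i=1$ means activation:

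$$\mathcal U_i=a_i\Big(b+\frac g{N-1}\sum_{j\ne i}a_j-\theta\Big),\qquad a_i\in\{0,1\}.\tag{2}$$

Its parameters range over $\mathbb G=\{(b,g):g>0,\ [b,b+g]\subset I\}$. Under complete information, both unanimous profiles are equilibria when $b\le\theta\le b+g$. The payoff in [4] has $b=0$ and $I=(0,\infty)$, so never activating is always an equilibrium there. A private benefit $b\in I$, as in [5], supplies the missing dominance region.

The observations are conditionally independent given $\Theta$ and come from one of two kinds of *channel*.

- **Poisson.** Here $I\subset(0,\infty)$ and $Y_i\sim\mathcal P(r_i\lambda\Theta)$, with fixed $r_i>0$. Put $\sigma=\lambda^{-1/2}$, $c(t)=t^2/4$ for $t\ge0$, and $X_i=2\sqrt{Y_i/(r_i\lambda)}$. Let $f_i$ be the centered Gaussian density with variance $1/r_i$.
- **Additive.** Here $X_i=\Theta+\sigma Z_i$, where $Z_i$ is independent of $\Theta$. Its density $f_i$ is log-concave, or continuous with compact support. Put $c(t)=t$.

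In both cases let $T=c^{-1}(\Theta)$, $I'=c^{-1}(I)$ and $Z_i=(X_i-T)/\sigma$, and let $F_i$ be the distribution function of $f_i$. Thus $c(X_i)$ is agent $i$'s natural estimate of $\Theta$. A channel is *standard* if it is Poisson with all $r_i=1$, or additive with a common log-concave density.

We also write $\mu$ for the law of $T$. The posterior of $T$ given $X_i=x$ is proportional to $\ell_i(x,t)\mu(dt)$, where

$$\ell_i(x,t)=\frac{\mathbf P(X_i=x\mid T=t)}{\mathbf P(X_i=x\mid T=x)}\qquad\text{or}\qquad \ell_i(x,t)=f_i\Big(\frac{x-t}\sigma\Big),$$

respectively. A *signal* is a value $x$ of $X_i$ with $\int\ell_i(x,t)\mu(dt)>0$. The signals become dense in $I'$ as $\sigma\to0$.

**Definition 2 (Equilibrium).** A Bayesian Nash equilibrium (BNE) is a profile of measurable, possibly randomized policies that, at every signal, use only actions maximizing the posterior expected payoff.

By (G1), iterating the largest best response from the highest profile gives a decreasing sequence. By dominated convergence its limit is a BNE, and it is the largest one. The smallest BNE is obtained likewise (cf. [15]).

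Limits and $O(\cdot)$ terms refer to $\sigma\to0$. *Locally uniformly* means uniformly on compact subsets of $I'$. Constants $C$ may change from line to line and may depend on the compact set. We write $A\asymp A'$ when $A/A'$ is bounded above and away from zero, and $B(x,r)=(x-r,x+r]$.

## III. Selection under symmetric priors

### A. Posterior beliefs

We first collect the properties shared by the two kinds of channel.

**Lemma 1.** For each channel there are $\alpha,K>0$ such that, for every $i$:

(a) $\mathbf E[e^{2\alpha|Z_i|}\mid T=t]\le K$ for all $t$ and $\sigma$. Moreover, $\mathbf P(Z_i\le z\mid T=t)=F_i(z)+O(\sigma)$, uniformly in $z$ and locally uniformly in $t$.

(b) $\ell_i\le K$, and $\ell_i(x,t)\le e^{-\alpha|t-t'|/\sigma}\ell_i(x,t')$ whenever $t'$ lies between $x$ and $t$ and $|t'-x|\ge K\sigma$. In particular, $\ell_i(x,t)\le Ce^{-\alpha|t-x|/\sigma}$.

(c) $\ell_i(x,x-\sigma z)$ converges to a fixed positive multiple of $f_i(z)$, uniformly for $(x,z)$ in compact subsets of $I'\times\mathbb R$.

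*Proof.* See the Appendix. ∎

**Lemma 2.** For any prior, any $t_1<t_2$ in $I'$ and any $n\ge0$, there is $a>0$ such that

$$\sup_{x\le t_1}\mathbf E\big[(1+|T|)^n\mathbf 1(T\ge t_2)\mid X_i=x\big]=O(e^{-a/\sigma}).$$

The same holds for $x\ge t_2$ and the event $T\le t_1$.

*Proof.* Let $M$ be the middle third of $(t_1,t_2)$. For small $\sigma$, average the inequality in Lemma 1(b) over $t'\in M$ with respect to $\mu$. For $x\le t_1$ and $t\ge t_2$, this gives

$$\frac{\ell_i(x,t)}{\int\ell_i(x,t')\mu(dt')}\le\frac{e^{-\alpha(t-\sup M)/\sigma}}{\mu(M)}.$$

Integrate over $t\ge t_2$, using the polynomial growth of $\mu$. The other case is the mirror image. ∎

Given $x_n\to t_0\in I'$ and $\sigma_n\to0$, define the *blow-ups*

$$\mu_n(A)=\mu(x_n+\sigma_nA).\tag{3}$$

**Lemma 3.**

(a) A prior is symmetric if and only if $\mu_n/\mu_n((0,1])$ converges vaguely to Lebesgue measure for all such sequences.

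(b) Symmetry and doubling hold for the law of $T$ if and only if they hold for the law of $\Theta$.

(c) If $\mu$ is doubling and $a>0$, then $\int e^{-a|t-x|/\sigma}\mu(dt)\le C\mu(B(x,\sigma))$, locally uniformly for small $\sigma$.

*Proof.* (a) Fix $k$. Any two intervals $(j/k,(j+1)/k]$ are joined by a finite chain of adjacent ones. Under symmetry the ratio of their $\mu_n$-masses tends to one, so each has normalized mass tending to $1/k$. This gives vague convergence. The converse follows by comparing $(-1,0]$ with $(0,1]$ and using the compactness of $J$ in (1).

(b) The maps $c$ and $c^{-1}$ are continuously differentiable. They send short adjacent intervals of equal length to adjacent intervals whose lengths have ratio tending to one. This preserves doubling and, by (a), symmetry.

(c) Iterating the doubling bound gives constants $C,d,\delta$ with $\mu(B(x,R))\le C(R/\sigma)^d\mu(B(x,\sigma))$ for $\sigma\le R\le\delta$. The masses $\mu(B(x,\delta))$ are locally bounded below, so polynomial growth extends the inequality to all $R\ge\sigma$, with larger $C$ and $d$. Now sum over shells of width $\sigma$. ∎

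**Proposition 1.** Let $\mu$ be symmetric, let $\sigma_n\to0$, and let $x_n\to t_0\in I'$ be signals of agent $i$. Conditionally on $X_i=x_n$, the vector $(T,Z_1,\dots,Z_N)$ converges in law to $(t_0,\zeta_1,\dots,\zeta_N)$, where the $\zeta_j$ are independent with densities $f_j$.

*Proof.* The conditional law of $-Z_i$ is proportional to

$$\ell_i(x_n,x_n+\sigma_ns)\,\mu_n(ds)/\mu_n((0,1]).$$

Since $f_i$ is bounded and almost everywhere continuous, Lemmas 1(c) and 3(a) show that this measure converges vaguely to a multiple of $f_i(-s)ds$. Its mass on $|s|>L$ is at most $Ce^{-\alpha L/2}$, by Lemmas 1(b) and 3(c). Hence $(T,Z_i)$ converges in law to $(t_0,\zeta_i)$. Given $T$, the other $Z_j$ are independent of each other and of $X_i$, and Lemma 1(a) applies to them. ∎

### B. Uniqueness in the limit

**Theorem 1.** Let $\mu$ be symmetric. For every game satisfying (G1)–(G3) and every channel, there are numbers $\theta^\star_{ia}$, $1\le a\le m_i$, with the following property. For each $\varepsilon>0$ and all small $\sigma$, in every BNE agent $i$ chooses

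$$a_i\ge a\ \text{ if }c(X_i)<\theta^\star_{ia}-\varepsilon,\qquad a_i<a\ \text{ if }c(X_i)>\theta^\star_{ia}+\varepsilon.$$

These numbers depend only on the payoffs and on $f_1,\dots,f_N$. In particular, they are the same for all symmetric priors, and the same for a Poisson channel as for additive Gaussian noise with variances $1/r_i$.

*Proof.* Given a BNE, let $u_{ia}$ be the supremum of the signals at which agent $i$ may use an action $\ge a$. Let $v_{ia}$ be the infimum of those at which it may use an action $<a$.

By (G2), (G3) and Lemma 2, for small $\sigma$ the highest action is strictly dominant when $c(x)<\theta_--\varepsilon$, and the lowest is strictly dominant when $c(x)>\theta_++\varepsilon$. Since the signals become dense, all limit points of $c(u_{ia})$ and $c(v_{ia})$ lie in $[\theta_-,\theta_+]$, and $v_{ia}\le u_{ia}+o(1)$.

Take two sequences of equilibria with $\sigma_n,\tilde\sigma_n\to0$, marking the second with tildes. They may have different symmetric priors and different channels, but they share the payoffs and the $f_j$. Pass to subsequences with

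$$c(u^n_{ia})\to U_{ia},\qquad\tilde c(\tilde v^n_{ia})\to V_{ia}\qquad\text{for all }(i,a).$$

It suffices to prove $U_{ia}\le V_{ia}$. Since the sequences are arbitrary and $v_{ia}\le u_{ia}+o(1)$, all limit points then coincide.

Suppose the inequality fails. Choose $\theta_0$, different from all these limits, such that

$$D=\{(j,k):V_{jk}<\theta_0<U_{jk}\}$$

is nonempty. Along a subsequence, a single pair $(i,a)$ maximizes $u^n_{jk}/\sigma_n-\tilde v^n_{jk}/\tilde\sigma_n$ over $D$.

Choose signals $x_n=u^n_{ia}+o(\sigma_n)$ at which the first equilibrium uses some $a'\ge a$. Choose signals $\tilde x_n=\tilde v^n_{ia}+o(\tilde\sigma_n)$ at which the second uses some $a''<a$. We may assume that $a'$ and $a''$ do not depend on $n$, and that the limits

$$\xi_{jk}=\lim\frac{u^n_{jk}-x_n}{\sigma_n},\qquad\tilde\xi_{jk}=\lim\frac{\tilde v^n_{jk}-\tilde x_n}{\tilde\sigma_n}$$

exist in $[-\infty,\infty]$.

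We have $\xi_{jk}\le\tilde\xi_{jk}$ for every pair. On $D$ this follows from the choice of $(i,a)$. Outside $D$, either $U_{jk}<\theta_0<U_{ia}$ and $\xi_{jk}=-\infty$, or $V_{jk}>\theta_0>V_{ia}$ and $\tilde\xi_{jk}=+\infty$. Therefore

$$A_j:=\#\{k:\zeta_j-\zeta_i\le\xi_{jk}\}\ \le\ \tilde A_j:=\#\{k:\zeta_j-\zeta_i\le\tilde\xi_{jk}\}.$$

Agent $j$'s action is at most $\#\{k:X_j\le u^n_{jk}\}$ in the first equilibrium, and at least $\#\{k:\tilde X_j<\tilde v^n_{jk}\}$ in the second. By (G1), we may insert these bounds in the optimality conditions at $x_n$ and $\tilde x_n$. We then pass to the limit by Proposition 1, noting that each $\zeta_j-\zeta_i$, $j\ne i$, is atomless and that Lemma 2 gives uniform integrability. We obtain

$$\mathbf E\,\Delta_i(a',a'';A_{-i},U_{ia})\ \ge\ 0\ \ge\ \mathbf E\,\Delta_i(a',a'';\tilde A_{-i},V_{ia}).$$

Since $A_{-i}\le\tilde A_{-i}$ and $U_{ia}>V_{ia}$, this contradicts (G1) and (G2). ∎

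## IV. Necessity of symmetry

In this section the channel is standard, the game is linear, and $\mu$ is any prior. We drop the agent index from $F$ and $\ell$.

### A. Best response to threshold strategies

Define the rank beliefs and the posterior mean by

$$\pi^+(x)=\mathbf P(X_2\le x\mid X_1=x),\qquad\pi^-(x)=\mathbf P(X_2<x\mid X_1=x),$$

$$\pi=\tfrac12(\pi^++\pi^-),\qquad\varphi(x)=\mathbf E[\Theta\mid X_1=x].$$

Lemmas 1(a) and 2 give, locally uniformly,

$$\pi^+-\pi^-=O(\sigma),\qquad\varphi-c\to0.\tag{4}$$

Let $\overline\tau$ be the supremum of $c(x)$ over the signals at which the largest BNE activates. Let $\underline\tau$ be the infimum of $c(x)$ over the signals at which the smallest BNE does not. By Lemma 2, their limit points lie in $[b,b+g]$. We measure multiplicity by the width

$$\mathcal W_\sigma(b,g)=\max\{\overline\tau-\underline\tau,0\}.$$

**Proposition 2.** In each extremal BNE all agents use a common threshold policy. For every signal $x$,

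$$b+g\pi^+(x)\ge\varphi(x)\ \Longrightarrow\ \overline\tau\ge c(x),\tag{5}$$

$$b+g\pi^-(x)\le\varphi(x)\ \Longrightarrow\ \underline\tau\le c(x).\tag{6}$$

For the Poisson channel and small $\sigma$, $\overline\tau$ and $\underline\tau$ are attained at signals satisfying the hypotheses of (5) and (6), respectively.

*Proof.* Standard channels have monotone likelihood ratios. Hence $T$ is stochastically increasing in $X_1$, and $X_2$ is stochastically increasing in $T$. If the opponents use a common nonincreasing policy $\gamma$, the gain from activating,

$$b+g\,\mathbf E[\gamma(X_2)\mid X_1=x]-\varphi(x),$$

is therefore nonincreasing in $x$. So all the iterates defining the extremal equilibria are common threshold policies.

Under the hypothesis of (5), the policy $\mathbf 1(\cdot\le x)$ lies below its own largest best response. By induction it lies below every iterate from the top, which proves (5). The policy $\mathbf 1(\cdot<x)$ gives (6) in the same way. For Poisson signals, the final claim is the optimality condition at the last active count, or at the first inactive one. ∎

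**Proposition 3.** For every prior,

$$\limsup\underline\tau\le b+g/2\le\liminf\overline\tau.$$

If $\pi$ does not tend to $1/2$ locally uniformly, then $\limsup\mathcal W_\sigma>0$ on a nonempty open subset of $\mathbb G$.

*Proof.* Let $h\ge0$ be continuous, nonzero and compactly supported in $I'$. By exchangeability,

$$\mathbf E[(2\pi(X_1)-1)h(X_1)]=\tfrac12\mathbf E\big[\operatorname{sgn}(X_1-X_2)\,(h(X_1)-h(X_2))\big].$$

Lemma 1(a) and dominated convergence give $\mathbf E|h(X_1)-h(T)|\to0$. So the right side tends to zero, while $\mathbf Eh(X_1)\to\int h\,d\mu>0$. Thus every fixed open subinterval contains a signal with $\pi\le1/2+o(1)$ and a signal with $\pi\ge1/2-o(1)$. Apply (4) and (6) just above $b+g/2$, and (4) and (5) just below it. This proves the first claim.

Now suppose that $\sigma_n\to0$, $c(x_n)\to\theta_0\in I$ and $\pi(x_n)\ge1/2+\eta$ for some $\eta>0$. The games with

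$$0<\theta_0-(b+g/2)<g\eta$$

form a nonempty open subset of $\mathbb G$. For each of them, (5) gives $\overline\tau\ge\theta_0-o(1)$ along the sequence, while $\underline\tau\le b+g/2+o(1)$. The case $\pi(x_n)\le1/2-\eta$ follows from (6) in the same way. ∎

### B. Recovering the prior from the rank beliefs

A rank belief is a single average of the posterior. We must show that it nevertheless controls the prior. Consider the probability of miscoordination across $x\in\mathbb R$,

$$Q(x)=\mathbf P(X_1\le x<X_2).$$

The indicator of this event equals $\mathbf 1(X_1<X_2)[\mathbf 1(X_1\le x)-\mathbf 1(X_2\le x)]$. Take the difference between $x'$ and $x<x'$, and exchange $X_1$ and $X_2$ in the second term. This gives the exact identity

$$Q(x')-Q(x)=\mathbf E\big[(1-2\pi(X_1))\,\mathbf 1(x<X_1\le x')\big].\tag{7}$$

We also have $Q(x)=\int q(x,t)\mu(dt)$, where $q=G(1-G)$ and $G=\mathbf P(X_1\le x\mid T=t)$. Let $H=F(1-F)$ and $z=(x-t)/\sigma$. By Lemma 1(a),

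$$\max\{q(x,t),H(z)\}\le Ke^{-2\alpha|z|},\qquad q(x,t)=H(z)+O(\sigma).\tag{8}$$

The second estimate is uniform in $x$ and locally uniform in $t$. Finally, put

$$w(y)=e^{-\alpha|y|},\qquad S(x)=\int w\Big(\frac{t-x}\sigma\Big)\mu(dt),\qquad H_\rho(z)=\frac{H(z/\rho)}{\rho\|H\|_1}.$$

**Lemma 4.** Let $J$ be compact, with its closed $\delta$-neighborhood contained in $I'$. Suppose $|1-2\pi|\le\varepsilon_\sigma$ on that neighborhood, where $\varepsilon_\sigma\to0$. Then, for $x\in J$ and small $\sigma$, we have $Q(x)\asymp S(x)$ and

$$\int|Q(x+\sigma y)-Q(x)|\,w(y)\,dy\le C(\varepsilon_\sigma+\sigma)S(x).\tag{9}$$

*Proof.* Put $V=(X_1-x)/\sigma$. By (7) and Fubini's theorem, the left side of (9) is at most

$$\alpha^{-1}\mathbf E\big[|1-2\pi(X_1)|\,w(V)\big].$$

Lemma 1(a) gives $\mathbf Ew(V)\le KS(x)$. So the event $|X_1-x|\le\delta$ contributes at most $C\varepsilon_\sigma S(x)$.

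On the complementary event, $w(V)\le e^{-\alpha\delta/(2\sigma)}w(V)^{1/2}$, and $\mathbf Ew(V)^{1/2}$ is bounded. On the other hand,

$$S(x)\ge e^{-\alpha\delta/(4\sigma)}\mu(B(x,\delta/4)).$$

Hence this event contributes $O(\sigma)S(x)$, which proves (9). The same comparison shows that the states with $|t-x|>\delta$ contribute $o(S(x))$ to $S(x)$.

For $|t-x|\le\delta$, (8) and the inequality $w(s+z)\ge w(s)w(z)$ give

$$\int q(x+\sigma y,t)w(y)dy\ge w\Big(\frac{t-x}\sigma\Big)\Big(\int H(z)w(z)dz-O(\sigma)\Big).$$

Thus $\int Q(x+\sigma y)w(y)dy\ge S(x)/C$. Combined with (9), this gives $Q(x)\ge S(x)/C$. The bound $Q\le KS$ follows from (8). ∎

**Proposition 4.** If $\pi\to1/2$ locally uniformly, then $\mu$ is symmetric.

*Proof.* Take $x_n\to t_0\in I'$ and $\sigma_n\to0$. Normalize the blow-ups (3) as $\nu_n=\mu_n/S(x_n)$, so that $\int w\,d\nu_n=1$. Along a subsequence, $\nu_n\to\nu$ vaguely, with $\int w\,d\nu\le1$. By (8), for every $y$,

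$$Q(x_n+\sigma_ny)/S(x_n)\to(H*\nu)(y).$$

No mass is lost in this limit, because the region $|s|>L$ contributes at most $Ke^{2\alpha|y|-\alpha L}$. Lemma 4 and Fatou's lemma show that the continuous function $H*\nu$ is a positive constant. In particular, $\nu\ne0$.

Fix $\rho\in(0,1)$ and repeat the argument along the same subsequence, with noise levels $\rho\sigma_n$. The new normalized blow-ups are multiples of $A\mapsto\nu_n(\rho A)$. A further subsequence of them has a nonzero limit, which must be a multiple of $A\mapsto\nu(\rho A)$. Its convolution with $H$ is constant. Equivalently, $H_\rho*\nu$ is constant.

As $\rho\to0$, the kernels $H_\rho$ form an approximate identity. For a continuous compactly supported test function, its convolutions with the reflected kernels are dominated by $Cw$. Hence $H_\rho*\nu\to\nu$ vaguely. A nonzero vague limit of constant densities is a positive multiple of Lebesgue measure.

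Every sequence of blow-ups therefore has a subsequence along which $\mu_n((0,1])/\mu_n((-1,0])\to1$. This proves symmetry. ∎

**Theorem 2.** Fix a prior $\mu$, one standard channel, and any $N\ge2$. The following are equivalent:

1. The prior is symmetric.
2. Limit uniqueness, in the sense of Theorem 1, holds for every game satisfying (G1)–(G3) and every channel.
3. For the fixed channel and $N$, $\mathcal W_\sigma(b,g)\to0$ for a dense set of $(b,g)\in\mathbb G$.
4. For the fixed channel, $\pi\to1/2$ locally uniformly.

When they hold, the linear game with a standard channel has limit threshold $b+g/2$.

*Proof.* Theorem 1 gives 1⇒2, and 3 is a special case of 2. Proposition 3 gives 3⇒4 and identifies the threshold. Proposition 4 gives 4⇒1. ∎

### C. Examples

*A singular prior that selects.* Let $\mu$ be the restriction to $I$ of the weak limit of the measures $P_m(\theta)d\theta$, where

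$$P_m(\theta)=\prod_{n=1}^m\Big(1+\frac{\cos(4^n\theta)}{2\sqrt n}\Big).$$

A Riesz product with frequencies $4^n$ converges weakly, and its limit is singular when the squares of its coefficients have a divergent sum [16, Ch. V, §7]. So $\mu$ is carried by a Lebesgue null set.

For each $m$, $\mu$ equals $P_m$ times a nonzero measure with period of order $4^{-m}$. In particular, it has full support. Also, $|(\log P_m)'|=O(4^m/\sqrt m)$.

Given a small $r$, choose $m$ with $4^mr\asymp m^{1/4}$. An interval of length $r$ contains on the order of $m^{1/4}$ periods, and $P_m$ varies by a factor $1+O(m^{-1/4})$ across two adjacent ones. Hence $\omega_J(r)=O(m^{-1/4})\to0$. This prior selects exactly the same equilibria as the uniform prior.

*A histogram that does not.* Let the density equal $p_-$ to the left of $\theta_0$ and $p_+$ to the right. Take signals $x=c^{-1}(\theta_0)+\sigma y+o(\sigma)$ and put $u=F(y)$. The argument of Proposition 1, with a step density as the limit of the blow-ups, gives

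$$\pi(x)\to\frac{p_+u^2+p_-(1-u^2)}{2\,[p_+u+p_-(1-u)]}.$$

For $p_-=4p_+$ and $u=2/3$, the limit is $2/3$. By (5) and Proposition 3, every linear game with $1/2<(\theta_0-b)/g<2/3$ satisfies

$$\liminf\mathcal W_\sigma\ge\theta_0-b-g/2>0.$$

Thus a jump at one point sustains multiplicity on a whole interval of states.

## V. Degrees of selection with Poisson observations

Throughout this section the game is linear and $Y_i\sim\mathcal P(\lambda\Theta)$ for all $i$.

### A. Partial selection

Even without uniqueness, one may hope that noise eliminates an equilibrium when the opposite action is nearly dominant.

**Theorem 3.** The prior is doubling if and only if, for every compact $J\subset I$, there is $\delta>0$ such that every linear game with $[b,b+g]\subset J$ satisfies

$$\liminf\underline\tau\ge b+\delta g,\qquad\limsup\overline\tau\le b+(1-\delta)g.\tag{10}$$

*Proof.* Suppose $\mu$ is doubling. By Lemmas 1 and 3(c), the posterior probability of $B(x,\sigma)$ at the signal $x$ is locally uniformly bounded below. For $T$ in that interval, each of $X_2<x$ and $X_2>x$ has conditional probability at least $F(-1)-o(1)$. So $\pi^\pm$ stay locally uniformly away from $0$ and $1$. The last claim of Proposition 2 and (4) give (10).

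Conversely, assume (10). Suppose $\pi(x_n)\to1$, with $\sigma_n\to0$ and $c(x_n)\to\theta_0\in I$. Take a compact neighborhood $J$ of $\theta_0$, its constant $\delta$, and a game in $J$ with $\theta_0=b+(1-\delta/2)g$. Then (5) contradicts (10). The limit $0$ is excluded likewise. Hence on each compact set, $\eta\le\pi\le1-\eta$ for some $\eta>0$ and all small $\sigma$.

Choose $M$ with $\mathbf P(|Z_2|\ge M\mid T)\le\eta/2$. For signals $x$ in the compact set,

$$\mathbf P(T\le x+M\sigma\mid X_1=x)\ge\eta/2,\qquad\mathbf P(T\ge x-M\sigma\mid X_1=x)\ge\eta/2.\tag{11}$$

Let $x$ lie in a slightly smaller compact set and correspond to the count $k\asymp\sigma^{-2}$. Put $h=\lceil1/\sigma\rceil$. The counts $k\pm h$ correspond to signals $x^\pm=x+O(\sigma)$. The posterior at $x^\pm$ is the posterior at $x$ reweighted by $(T/x)^{\pm2h}$. Applying (11) at $x^\pm$ therefore gives

$$\mathbf E[(T/x)^{\pm2h}\mid X_1=x]\le\frac2\eta\Big(\frac{x^\pm\pm M\sigma}x\Big)^{\pm2h}\le C.$$

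By Markov's inequality, there is a constant $L$ such that $B(x,L\sigma)$ has posterior probability at least $1/2$ for small $\sigma$. The likelihood is bounded above, and by Lemma 1(c) it is bounded below on $B(x,4L\sigma)$. Thus

$$\mu(B(x,4L\sigma))\le C\int\ell(x,t)\mu(dt)\le C\mu(B(x,L\sigma)).$$

Consecutive signals are $O(\sigma^2)$ apart. Taking $r=3L\sigma/2$ and the signal nearest to a point $y$, we get $\mu(B(y,2r))\le C\mu(B(y,r))$, locally uniformly for all small $r$. Applying this twice compares adjacent intervals of equal length. ∎

### B. Priors with no selection

**Theorem 4.** In each of the following cases, $\underline\tau\to b$ and $\overline\tau\to b+g$ in every linear game.

(a) The atoms of $\mu$ are dense in $I$, and $\lambda\to\infty$.

(b) The prior belongs to a certain residual subset of the probability densities on $I$, with the $L^1$ metric, and $\lambda\to\infty$ along a sequence that depends only on the prior.

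*Proof.* By (4)–(6), it suffices that every open subinterval contain signals with $\pi\to0$ and signals with $\pi\to1$.

(a) Let $t_0$ be an atom and take signals $x=t_0+\sigma y+o(\sigma)$. Then $\ell(x,t_0)\to e^{-y^2/2}$, while $\int_{t\ne t_0}\ell(x,t)\mu(dt)\to0$ by Lemma 1(b) and dominated convergence. The posterior probability of the atom tends to one, so $\pi(x)\to F(y)$. Since $y$ is arbitrary, the claim follows.

(b) Enumerate the open subintervals of $I'$ with rational endpoints. Let $O_n$ be the set of densities with the following property: for some $\lambda>n$, each of the first $n$ intervals has positive mass, contains a signal with $\pi<1/n$, and contains a signal with $\pi>1-1/n$.

For a fixed rate and count, $\pi$ is a ratio of integrals of bounded continuous functions, with a positive denominator. It is therefore weakly continuous in the law of the state, and $O_n$ is open in $L^1$.

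To see that $O_n$ is dense, mix any density with a small atom in each of the $n$ intervals. The computation in (a) provides a suitable $\lambda$. Then replace the atoms by sufficiently narrow bumps.

By Baire's theorem, $\bigcap_nO_n$ is residual and dense. Each of its members has full support and supplies the required sequence of rates. ∎

### C. The speed of selection

The last result needs a quantitative form of Proposition 4.

**Lemma 5.** Let $0<\eta<1$, and suppose $\pi=1/2+O(\sigma^\eta)$ locally uniformly. Then $T$ has a positive, locally $\eta$-Hölder density $p$, and locally uniformly

$$Q(x)=\sigma\|H\|_1\,p(x)\,(1+O(\sigma^\eta)).\tag{12}$$

*Proof.* By Proposition 4, $\mu$ is symmetric. Lemmas 3(c) and 4 then give $Q(x)\asymp S(x)\asymp\mu(B(x,\sigma))$. Put $p_\sigma=H_\sigma*\mu$.

We first compare $Q$ with $\sigma\|H\|_1p_\sigma$. Let $x$ range over a compact set and fix a small $\delta>0$. Interpolating between the two estimates in (8) gives

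$$\Big|q(x',t)-H\Big(\frac{x'-t}\sigma\Big)\Big|\le\begin{cases}C\sigma^\eta e^{-2\alpha(1-\eta)|x'-t|/\sigma},&|t-x|\le\delta,\\ Ce^{-2\alpha|x'-t|/\sigma},&|t-x|>\delta.\end{cases}$$

Either set $x'=x$, or set $x'=x+\sigma y$ and integrate against $w(y)dy$. In both cases the result is at most $C\sigma^\eta e^{-a|t-x|/\sigma}$ for some $a>0$. In the second range of $t$, the factor $\sigma^\eta$ comes from part of the exponential.

Integrating in $t$ and using Lemma 3(c), we obtain (12) with $p_\sigma$ in place of $p$. Together with (9), we also obtain

$$\int|p_\sigma(x+\sigma y)-p_\sigma(x)|\,w(y)\,dy=O(\sigma^\eta)\,p_\sigma(x).\tag{13}$$

Convolutions commute, so

$$H_{2\sigma}*p_\sigma=H_\sigma*p_{2\sigma}.$$

Both $H(y/2)$ and $H(2y)$ are at most $Kw(y)$. By (13) at the scales $\sigma$ and $2\sigma$, the left side is $p_\sigma(1+O(\sigma^\eta))$ and the right side is $p_{2\sigma}(1+O(\sigma^\eta))$. Hence

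$$\log p_{2\sigma}-\log p_\sigma=O(\sigma^\eta).$$

Summing over dyadic scales shows that $p_{2^{-n}\sigma}$ converges locally uniformly to a positive continuous function $p$, with $p_\sigma=p(1+O(\sigma^\eta))$. Since $p_\sigma\to\mu$ vaguely, $p$ is the density of $\mu$. This proves (12).

Finally, (7) gives

$$|Q(x+\sigma)-Q(x)|\le C\sigma^\eta\,\mathbf P(x<X_1\le x+\sigma)\le C\sigma^\eta S(x).$$

By (12), $p(x+\sigma)/p(x)=1+O(\sigma^\eta)$ for all small $\sigma$. This is the Hölder condition. ∎

**Theorem 5.** Let $0<\beta<1$. The prior has a positive, locally $\beta$-Hölder density if and only if

$$\mathcal W_\sigma(b,g)=O(\lambda^{-\beta/2})$$

uniformly on compact subsets of $\mathbb G$.

*Proof.* The condition on the density is the same for $T$ as for $\Theta$. Either hypothesis makes $\mu$ symmetric, the second by Theorem 2. Lemmas 1 and 3(c) then give $\varphi=c+O(\sigma)$ locally uniformly.

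Suppose the density is positive and locally $\beta$-Hölder. Under the uniform prior on $(0,\infty)$, the posterior at count $k$ is Gamma with shape $k+1$ and rate $\lambda$. Its survival function is $\theta\mapsto\mathbf P(Y_2\le k\mid\Theta=\theta)$, so $\pi^+=1/2$ exactly for that prior.

The actual posterior reweights this Gamma law by the density. Near $k/\lambda$, the weight is proportional to $1+O(|\theta-k/\lambda|^\beta)$. Under the Gamma law, $\mathbf E|\Theta-k/\lambda|^2=O(\sigma^2)$, and distant states are negligible under both posteriors by Lemma 2. Thus $\pi^\pm=1/2+O(\sigma^\beta)$. The last claim of Proposition 2 now gives

$$\overline\tau\le b+g/2+O(\sigma^\beta),\qquad\underline\tau\ge b+g/2-O(\sigma^\beta),$$

uniformly on compact subsets of $\mathbb G$.

Conversely, assume the bound on $\mathcal W_\sigma$. Let $x$ be a signal in a compact set. Fix a small $g$ and put $b=\varphi(x)-g\pi(x)$. For small $\sigma$, these games stay in a compact subset of $\mathbb G$. By (5) and (6), $\underline\tau\le c(x)\le\overline\tau$, so both thresholds are within $O(\sigma^\beta)$ of $c(x)$.

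The contrapositives of (6) and (5) give, for signals $x'$,

$$\pi(x)<\pi(x')+\frac{\varphi(x)-\varphi(x')}g\quad\text{if }c(x')<\underline\tau,$$

$$\pi(x)>\pi(x')-\frac{\varphi(x')-\varphi(x)}g\quad\text{if }c(x')>\overline\tau.$$

Let $d\to0$ with $d/\sigma\to\infty$. Average these inequalities, with respect to the law of $X_1$, over windows of length $d$ just outside the two thresholds. By (7),

$$\big|\pi(x)-\tfrac12\big|\le C\big(\sigma^\beta+d+e(d)\big),\qquad e(d)=\sup_y\frac{|Q(y+d)-Q(y)|}{\mathbf P(y<X_1\le y+d)},\tag{14}$$

where $y$ ranges over a slightly larger compact set.

States in the middle third of a window produce signals in that window with probability tending to one. By symmetry, the denominator in (14) is therefore at least $\mu((y,y+d])/C$. Symmetry also gives $\mu(B(y,r/2))\le2^{-1/2}\mu(B(y,r))$ for small $r$. Since $Q(y)\le C\mu(B(y,\sigma))$, it follows that $e(d)=O((\sigma/d)^{1/2})$. Taking $d=\sigma^{1/3}$ in (14), we get

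$$\pi=\tfrac12+O(\sigma^\eta)\quad\text{locally uniformly},\tag{15}$$

with $\eta=\min\{\beta,1/3\}$.

This exponent can be improved. Whenever (15) holds for some $\eta\in(0,1)$, Lemma 5 gives $e(d)=O(\sigma d^{\eta-1})$. Taking $d=\sigma^{1/(2-\eta)}$ in (14) then gives (15) with the exponent $\min\{\beta,1/(2-\eta)\}$. The iterates of $\eta\mapsto1/(2-\eta)$ increase to $1$, so finitely many steps reach $\eta=\beta$. Lemma 5 completes the proof. ∎

## VI. Conclusions and Future Work

For a scalar state with full support on an interval, the limit uniqueness theorem of global games holds exactly for symmetric priors. A density is not required, and a density bounded above and away from zero is not enough. A prior also cannot change the selection while preserving uniqueness in all linear games. Under a symmetric prior, the multiplicity caused by discrete molecule counts disappears as the Poisson rate grows, provided that both dominance regions are present.

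Three questions remain open. Our necessity proof for a single channel uses monotone likelihood ratios, and we do not know whether they are needed. For vector states, as with several signaling molecules, contagion may pass around an irregular point, so we expect a different criterion. Finally, we have kept the number of agents fixed, and the large-population limit at a fixed rate considered in [4] should depend instead on the tail of the prior.

## Appendix: Proof of Lemma 1

*Additive channels.* The approximation in (a) and the limit in (c) are exact equalities. A log-concave density is bounded, and outside a bounded interval it either vanishes or its logarithm decreases at least at a fixed linear rate. This gives (b) and the exponential moment for small $\alpha$. Both are immediate for a continuous density with compact support.

*Poisson channels.* Rescaling $\sigma$ reduces the claims to $r_i=1$. With $\Lambda=\lambda\Theta$, we have $Z=2(\sqrt Y-\sqrt\Lambda)$. Since $\log u\ge2(1-u^{-1/2})$, the Chernoff exponent satisfies

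$$k\log(k/\Lambda)-k+\Lambda\ge(\sqrt k-\sqrt\Lambda)^2.$$

Hence $\mathbf P(|Z|\ge z\mid T)\le2e^{-z^2/4}$, which gives the moment bound.

For $z\ge-2\sqrt\Lambda$, the event $Z\le z$ is the event $Y\le\Lambda+z\sqrt\Lambda+z^2/4$. By the Berry–Esseen theorem its probability is

$$F\Big(z+\frac{z^2}{4\sqrt\Lambda}\Big)+O(\Lambda^{-1/2}).$$

The first term differs from $F(z)$ by at most $z^2f(z/2)/(4\sqrt\Lambda)=O(\Lambda^{-1/2})$. For $z<-2\sqrt\Lambda$, the probability is zero and $F(z)=O(\Lambda^{-1/2})$. This proves (a).

Finally, $\ell(x,x)=1$ and

$$\frac\partial{\partial t}\log\ell(x,t)=\frac{(x-t)(x+t)}{2\sigma^2t}.$$

This derivative has the sign of $x-t$ and modulus at least $|x-t|/(2\sigma^2)$, which gives (b). Integrating it gives $\ell(x,x-\sigma z)\to e^{-z^2/2}$ uniformly on compact subsets of $I'\times\mathbb R$, which is (c). ∎

## References

[1] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, vol. 61, pp. 989–1018, 1993.

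[2] D. M. Frankel, S. Morris, and A. Pauzner, "Equilibrium selection in global games with strategic complementarities," *J. Econ. Theory*, vol. 108, pp. 1–44, 2003.

[3] S. Morris and H. S. Shin, "Global games: Theory and applications," in *Advances in Economics and Econometrics, Eighth World Congress*, vol. 1, 2003.

[4] M. M. Vasconcelos, "Global games with Poisson observations: Bio-inspired distributed coordination of multi-agent systems," arXiv:2110.05735, 2021.

[5] M. M. Vasconcelos and B. Touri, "Multi-agent coordination under Poisson observations: A global game approach," arXiv:2507.00424, 2025.

[6] M. W. Cripps, J. C. Ely, G. J. Mailath, and L. Samuelson, "Common learning," *Econometrica*, vol. 76, pp. 909–933, 2008.

[7] S. Morris, H. S. Shin, and M. Yildiz, "Common belief foundations of global games," *J. Econ. Theory*, vol. 163, pp. 826–848, 2016.

[8] G.-M. Angeletos, C. Hellwig, and A. Pavan, "Dynamic global games of regime change: Learning, multiplicity, and the timing of attacks," *Econometrica*, vol. 75, pp. 711–756, 2007.

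[9] R. Veiel, *Essays on Information Economics*. Ph.D. thesis, MIT, 2025.

[10] D. Golden, "Low-rank payoffs and limit uniqueness in global games," arXiv:2607.23360, 2026.

[11] O. Rospuskova, O. Tamuz, and J. Zhang, "Local global games and network common learning," arXiv:2607.28821, 2026.

[12] L. Carleson, "On mappings, conformal at the boundary," *J. Analyse Math.*, vol. 19, pp. 1–13, 1967.

[13] A. B. Aleksandrov, J. M. Anderson, and A. Nicolau, "Inner functions, Bloch spaces and symmetric measures," *Proc. London Math. Soc.*, vol. 79, pp. 318–352, 1999.

[14] D. Preiss, "Geometry of measures in $\mathbb R^n$: Distribution, rectifiability, and densities," *Ann. of Math.*, vol. 125, pp. 537–643, 1987.

[15] T. Van Zandt and X. Vives, "Monotone equilibria in Bayesian games of strategic complementarities," *J. Econ. Theory*, vol. 134, pp. 339–360, 2007.

[16] A. Zygmund, *Trigonometric Series*, 2nd ed., vol. I. Cambridge University Press, 1959.
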